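# The Optimal Simplex Lemma: Unknown Weights and Hyperbolic Volume

Claude

*Autonomous unpublished manuscript*

**Abstract**

The truth discovery algorithm of Ding and Xu must locate a weighted mean whose weights are unknown. Its main geometric tool, the Simplex Lemma, builds a grid of $(8k/\epsilon)^k$ candidates for $k$ given points, such that every weighted mean is within $\sqrt{\epsilon}$ standard deviations of a candidate. We determine how small this grid can be. For $k\epsilon\le 1$, the worst-case size is $(\Theta(1/(k\epsilon)))^{(k-1)/2}$, attained by an explicit grid. For fixed $k$ and $\epsilon\to0$, we find the exact leading constant for every point set. Up to a factor depending only on the dimension, it is the volume of the hyperbolic convex hull of the points and $\infty$. Hence the regular simplex is the unique asymptotically hardest input. We also determine the logarithm of the worst-case size, up to an absolute constant factor, for every $k$, every dimension and every $\epsilon\le1$. Finally, for truth discovery with an arbitrary convex weight normalization given as a black box, we show that adaptive deterministic algorithms gain almost nothing over trying every point of an optimal grid.

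*Keywords:* Truth Discovery, Simplex Lemma, Lower Bound, Hyperbolic Volume, High Dimension

## 1. Introduction

Truth discovery combines conflicting reports from sources of unknown reliability. In the model of Li *et al.* [2], the answer is a weighted mean of the reports, and the weights are themselves variables. Ding and Xu [1] obtained the first $(1+\epsilon)$-approximation for this model. They generate a list of candidates without knowing the weights, evaluate the objective at each one, and keep the best. Huang *et al.* [3] later removed the dependence of the running time on the spread of the input.

The cost of such an algorithm is governed by the length of the list. In this paper we ask how many candidates are necessary when the weights are unknown.

### 1.1. Problem Formulation and Existing Approaches

Let $P=\{p_1,\dots,p_k\}\subset\mathbb{R}^d$, with repetitions allowed. For $w\in\mathbb{R}^k_{\ge0}$, put $f_w(x)=\sum_i w_i\|x-p_i\|^2$.

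**Definition 1 (Truth Discovery).** *A normalization is a nonempty convex set $W\subset\mathbb{R}^k_{\ge0}$. Truth discovery under $W$ asks for a point $x$ minimizing $F_W(x)=\inf_{w\in W}f_w(x)$.*

The entropy based geometric variance of [1] is the case $W=\{w\mid\sum_ie^{-w_i}\le1\}$.

Let $\Sigma_k$ be the set of probability vectors of length $k$. For $w\in\Sigma_k$, let $m(w)=\sum_iw_ip_i$ and $\delta^2(w)=f_w(m(w))$. Expanding the squares gives

$$f_w(x)=\delta^2(w)+\|x-m(w)\|^2.\tag{1}$$

**Definition 2 ($\epsilon$-Grid).** *A point $\tau$ serves $w\in\Sigma_k$ if $\|\tau-m(w)\|\le\sqrt\epsilon\,\delta(w)$, or equivalently, $f_w(\tau)\le(1+\epsilon)\delta^2(w)$. An $\epsilon$-grid of $P$ is a set that contains a point serving $w$ for every $w\in\Sigma_k$. Its minimum size is $N(P,\epsilon)$. The maximum of $N(P,\epsilon)$ over all sets of $k$ points in $\mathbb{R}^d$ is $N(k,d,\epsilon)$.*

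Projecting a grid onto $\mathrm{conv}(P)$ gives another grid. So grids may be assumed to lie in $\mathrm{conv}(P)$, and $N(k,\epsilon):=N(k,k-1,\epsilon)$ is the worst case over all dimensions.

The Simplex Lemma ([1, Lemma 11], originating in [4, 5]) concerns an unknown weighted set $Q$, with mean $m(Q)$ and standard deviation $\delta(Q)$. The set is split into $k$ groups, and the mean of the $i$-th group is within distance $L$ of a known point $p_i$. The lemma gives $(8k/\epsilon)^k$ candidates, one of which satisfies

$$\|\tau-m(Q)\|\le\sqrt\epsilon\,\delta(Q)+(1+\epsilon)L.\tag{2}$$

**Lemma 1.** *A set has this property for all $Q$ and $L$ if and only if it is an $\epsilon$-grid of $P$.*

*Proof.* For necessity, take $L=0$ and groups consisting of single points. For sufficiency, let $w_i$ be the relative weight of the $i$-th group and let $p_i-u_i$ be its mean. Put $\bar u=\sum_iw_iu_i$ and $s^2=\sum_iw_i\|u_i-\bar u\|^2$. Then $\|\bar u\|^2+s^2\le L^2$ and $m(w)=m(Q)+\bar u$. The group means have standard deviation at most $\delta(Q)$, so $\delta(w)\le\delta(Q)+s$. If $\tau$ serves $w$, the Cauchy–Schwarz inequality gives

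$$\|\tau-m(Q)\|\le\sqrt\epsilon\,\delta(Q)+\sqrt\epsilon\,s+\|\bar u\|\le\sqrt\epsilon\,\delta(Q)+\sqrt{1+\epsilon}\,L.\qquad\square$$

**Existing Approaches.** The average of $t$ independent samples from $w$ has expected squared error $\delta^2(w)/t$, as observed by Maurey [6] and by Inaba *et al.* [7]. This already improves the Simplex Lemma to $\binom{k+t-1}{t}$ candidates, where $t=\lceil1/\epsilon\rceil$. For small $k\epsilon$, that turns out to be roughly the square of the optimum.

Covers of $\Sigma_k$ in an information divergence, studied by Tang [8], have the better exponent $(k-1)/2$ in $1/\epsilon$, and we borrow the idea of quadratic spacing from that area. Such covers assign one representative to $w$ regardless of $P$, and they do not give the factor $k$ in the denominator of our bound. We obtain that factor by randomized rounding, which Livshyts [9] used in a similar way to build nets.

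For unweighted subsets in a fixed dimension $d$, Matoušek [10] constructed approximate centroid sets of size $O_d(k\epsilon^{-d/2}\log\frac1\epsilon)$ in our notation. When the error is measured against the radius of $P$, the relevant covering and volume estimates are due to Carl and Pajor [11] and to Bárány and Füredi [12]. Here the error is measured against $\delta(w)$, which can be arbitrarily small. We are not aware of an earlier matching lower bound for the Simplex Lemma.

### 1.2. Preliminaries and Our Main Results

Unless stated otherwise, $0<\epsilon\le1$. Logarithms are to base 2. For $k>d\ge1$, we write

$$\ell=\min\{d,\log(2k/d)\},\qquad\epsilon_0=\ell/d\in[1/d,1].$$

Our results are as follows.

- **The order (Section 2).** If $k\ge2$ and $k\epsilon\le1$, then $N(k,\epsilon)=(\Theta(1/(k\epsilon)))^{(k-1)/2}$.
- **The constant (Section 3).** If $P$ affinely spans $\mathbb{R}^d$, then $\epsilon^{d/2}N(P,\epsilon)$ tends to an explicit multiple of a hyperbolic volume as $\epsilon\to0$. For example, $N(3,\epsilon)\sim0.781\ldots/\epsilon$, where the Simplex Lemma gives $(24/\epsilon)^3$.
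- **Every dimension (Section 4).** For $k>d$, $N(k,d,\epsilon)$ is $k\,(\Theta(\epsilon_0/\epsilon))^{d/2}$ when $\epsilon\le\epsilon_0$, and $(2k\epsilon)^{\Theta(1/\epsilon)}$ when $\epsilon\ge\epsilon_0$.
- **Truth discovery (Section 5).** With $n$ sources and a black-box normalization, the optimal deterministic number of evaluations is within $n+1$ of $N(P,\epsilon)$. We also give a randomized lower bound, and treat the bounded weights that arise in [1].

The black-box bounds do not restrict algorithms that exploit the closed form of one particular normalization, such as the exponential one.

Let $\kappa_d$ be the volume of the unit ball in $\mathbb{R}^d$. We use $\kappa_d\le(2\pi e/d)^{d/2}$ and $\kappa_d^{1/d}=\Theta(d^{-1/2})$. Let $\mathrm{cov}(X,r)$ be the least number of closed balls of radius $r$ that cover $X$. The limit

$$\theta_d=\lim_{r\to0}\kappa_dr^d\,\mathrm{cov}([0,1]^d,r)$$

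is the covering density of $\mathbb{R}^d$. It is classical that $1\le\theta_d\le2^d$, $\theta_1=1$ and $\theta_2=2\pi/\sqrt{27}$ [13].

We need two standard covering estimates, proved in the Appendix. The second is a form of the bound in [11].

**Lemma 2.** *Fix $d$ and $\Lambda$. For a convex body $K\subset\mathbb{R}^d$, let $K^{-r}$ be the set of its points at distance more than $r$ from its boundary. As $r\to0$, both $\kappa_dr^d\mathrm{cov}(K,r)$ and $\kappa_dr^d\mathrm{cov}(K^{-r},r)$ tend to $\theta_d\mathrm{vol}(K)$, uniformly over all $K$ of diameter at most $\Lambda$.*

**Lemma 3.** *Let $k>d$, and let $K$ be the convex hull of at most $k$ vectors in $\mathbb{R}^d$ of norm at most $\rho$. Then $\mathrm{cov}(K,r)\le2^{10d}\max\{1,\rho\sqrt{\epsilon_0}/r\}^d$ for every $r>0$.*

## 2. A Grid of Optimal Order

Our grid uses weights proportional to perfect squares. The list of weights depends only on $k$ and $\epsilon$.

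**Algorithm 1** The square grid

> **Input:** $P=\{p_1,\dots,p_k\}$ and $\epsilon$.
> 1. Set $M=2+2/\epsilon$.
> 2. List the set $A$ of vectors $a\in\mathbb{Z}_{\ge0}^k$ with $\big|\|a\|^2-M\big|\le\sqrt{2M}$.
> 3. Output $\tau(a)=\sum_ia_i^2p_i/\|a\|^2$ for every $a\in A$.

Since $4\le M\le4/\epsilon$, every $a\in A$ satisfies

$$M/4\le\|a\|^2\le2M\le8/\epsilon.\tag{3}$$

**Lemma 4.** *Every $w\in\Sigma_k$ is served by $\tau(a)$ for some $a\in A$ with $a_i\le\sqrt{Mw_i}+1$ for all $i$.*

*Proof.* Put $x_i=Mw_i$ and $b_i=\lfloor\sqrt{x_i}\rfloor$. Choose $a_i\in\{b_i,b_i+1\}$ independently so that $\mathbb{E}a_i^2=x_i$. Then

$$\mathrm{Var}(a_i^2)=(x_i-b_i^2)\big((b_i+1)^2-x_i\big)=x_i-\big(x_i-b_i(b_i+1)\big)^2\le x_i.$$

Let $Z=\|a\|^2$, $Y=\sum_ia_i^2(p_i-m(w))$ and $\delta=\delta(w)$. We have $\mathbb{E}Z=M$ and $\mathbb{E}Y=0$. By independence, $\mathbb{E}(Z-M)^2\le M$ and $\mathbb{E}\|Y\|^2\le M\delta^2$.

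If $\delta=0$, then $Y=0$ almost surely, and an outcome with $(Z-M)^2\le M$ suffices. Otherwise, some outcome has $(Z-M)^2+\|Y\|^2/\delta^2\le2M$. For this outcome, $a\in A$ and

$$\frac{\|Y\|^2}{\delta^2}\le2M-(Z-M)^2=\frac{2Z^2-M(Z-M+2)^2}{M-2}\le\epsilon Z^2.$$

Since $\tau(a)-m(w)=Y/Z$, the lemma follows. □

**Lemma 5.** *Once the position of a largest coordinate of $a\in A$ and the values of all other coordinates are fixed, that coordinate has at most $4\sqrt k$ possible values.*

*Proof.* By (3), any two possible values $u<u'$ are at least $\sqrt{M/(4k)}$. Also $u'^2-u^2\le2\sqrt{2M}$. Hence $u'-u\le2\sqrt{2k}$, and $2\sqrt{2k}+1\le4\sqrt k$. □

**Theorem 1.** *Let $k\ge2$, $k\epsilon\le1$ and $D=k-1$. Then*

$$\frac1e\Big(\frac{e}{2\pi D\epsilon}\Big)^{D/2}\le N(k,\epsilon)\le|A|\le4k^{3/2}\Big(\frac{8\pi e}{D\epsilon}\Big)^{D/2}.$$

*Proof.* Lemma 4 gives the middle inequality. To count $A$, delete a largest coordinate. What remains is a vector $a'\in\mathbb{Z}^D_{\ge0}$ of norm at most $\sqrt{8/\epsilon}$. The cubes $a'+[0,1)^D$ are disjoint, and lie in the nonnegative orthant of the ball of radius $\sqrt{8/\epsilon}+\sqrt D\le4/\sqrt\epsilon$. So there are at most $\kappa_D(4/\epsilon)^{D/2}$ such vectors. By Lemma 5, each arises from at most $4k^{3/2}$ members of $A$.

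For the lower bound, let $P$ be the standard basis of $\mathbb{R}^k$. Then $\delta(w)\le1$ for all $w$, so the balls of radius $\sqrt\epsilon$ around a grid cover $\mathrm{conv}(P)$. This simplex has $D$-dimensional volume $\sqrt k/D!$. Using $D!\le e\sqrt D(D/e)^D$, we obtain

$$N(P,\epsilon)\ge\frac{\sqrt k}{D!\,\kappa_D\,\epsilon^{D/2}}\ge\frac1e\Big(\frac e{2\pi D\epsilon}\Big)^{D/2}.\qquad\square\tag{4}$$

For $k\epsilon\le1$, the same order is optimal for the Modified Simplex Lemma [1, Lemma 12]. That lemma discards groups of relative weight below $\epsilon/k$, and replaces $\sqrt\epsilon$ in (2) by $2\sqrt{\epsilon/(1-\epsilon)}$. Its proof uses the grid only through (2), so the upper bound carries over. The weights for which no group is discarded fill a copy of $\Sigma_k$ scaled by $1-\epsilon$. So (4) applies with $4\epsilon/(1-\epsilon)^3\le32\epsilon$ in place of $\epsilon$.

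## 3. The Exact Constant

In this section $P$ affinely spans $\mathbb{R}^d$. For $x\in\mathrm{conv}(P)$, define

$$h(x)=\min\{\delta(w)\mid w\in\Sigma_k,\ m(w)=x\}.$$

A set is an $\epsilon$-grid exactly when it has a point within $\sqrt\epsilon\,h(x)$ of every $x\in\mathrm{conv}(P)$.

**Synopsis.** An optimal grid should have density proportional to $h^{-d}$. We first identify the integral of this density as a hyperbolic volume. To pass to the worst case, we then need convergence that is uniform in $P$, although $P$ may be nearly degenerate and $h$ vanishes at the input points. The square grid supplies this uniformity, because its size does not depend on $P$.

### 3.1. Standard Deviation as Hyperbolic Height

We use the half-space model $\mathbb{H}^{d+1}=\{(x,t)\mid x\in\mathbb{R}^d,\ t>0\}$, with volume element $t^{-d-1}\,dx\,dt$. Its hyperplanes are the vertical half-hyperplanes and the hemispheres centered on $t=0$. Its ideal boundary is $\mathbb{R}^d\cup\{\infty\}$. Let $V(P)$ be the volume of the hyperbolic convex hull of $P\cup\{\infty\}$. The connection between this hull and the Delaunay triangulation is classical; see, *e.g.*, [14].

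**Lemma 6.** *If $x$ lies in a simplex $S$ of a Delaunay triangulation of $P$, then its barycentric coordinates in $S$ attain $h(x)$. Moreover,*

$$\int_{\mathrm{conv}(P)}h(x)^{-d}\,dx=d\,V(P).$$

*Proof.* By (1), $h^2(x)+\|x\|^2$ is the minimum of $\sum_iw_i\|p_i\|^2$ subject to $m(w)=x$. This is the lower convex envelope of the lifted points $(p_i,\|p_i\|^2)$. The Delaunay simplices triangulate the faces of this envelope, which proves the first claim.

Let $S$ have circumcenter $c_S$ and circumradius $\rho_S$. Applying (1) at $c_S$ gives $h^2(x)=\rho_S^2-\|x-c_S\|^2$ on $S$. Thus $\{(x,t)\in\mathbb{H}^{d+1}\mid x\in S,\ t\ge h(x)\}$ is the ideal simplex spanned by $\infty$ and the vertices of $S$.

The envelope is the maximum of its affine pieces. So the union of these ideal simplices is the part of the vertical prism over $\mathrm{conv}(P)$ lying outside all the hemispheres. This set is hyperbolically convex, and therefore equals the hull of $P\cup\{\infty\}$. Finally, $\int_h^\infty t^{-d-1}dt=h^{-d}/d$. □

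### 3.2. Counting the Grid Points

**Lemma 7.** *Let $0<\epsilon\le\eta<\frac1{18(d+1)}$. For any $d+1$ points, the vectors $w\in\Sigma_{d+1}$ with $\min_iw_i<\eta$ can all be served by $C_d\sqrt\eta\,\epsilon^{-d/2}$ points, where $C_d$ depends only on $d$.*

*Proof.* If $w_j<\eta$, Lemma 4 serves $w$ by some $a\in A$ with $a_j\le3\sqrt{\eta/\epsilon}$. By (3) and $M\ge2/\epsilon$, a largest coordinate of $a$ is at least $(2(d+1)\epsilon)^{-1/2}$, which exceeds $a_j$.

There are at most $(d+1)^2$ choices for these two positions. There are at most $4\sqrt{\eta/\epsilon}$ values for $a_j$, and at most $4/\sqrt\epsilon$ for each of the other $d-1$ coordinates. Lemma 5 then leaves at most $4\sqrt{d+1}$ values for the largest one. □

**Theorem 2.** *Fix $k>d\ge1$. Uniformly over all sets $P$ of $k$ points that affinely span $\mathbb{R}^d$,*

$$\lim_{\epsilon\to0}\epsilon^{d/2}N(P,\epsilon)=\frac{d\,\theta_d}{\kappa_d}\,V(P).$$

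*Moreover, $V(P)$ is bounded in terms of $k$ and $d$.*

*Proof.* Fix $\eta$ as in Lemma 7. Cut $\{w\in\Sigma_{d+1}\mid\min_iw_i\ge\eta\}$ into finitely many convex polytopes of diameter at most $\eta^2$, in a way that depends only on $d$ and $\eta$. Map them by barycentric coordinates into each Delaunay simplex, and call the images *cells*. The cells have disjoint interiors. There are at most $\binom k{d+1}$ Delaunay simplices, so the number of cells is bounded in terms of $k$, $d$ and $\eta$.

Let $K$ be a cell in a simplex $S$, and let $h^-$ and $h^+$ be the minimum and maximum of $h$ on $K$. The barycentric coordinates $w,w'$ of any two points of $K$ satisfy $w_i\le(1+\eta)w_i'$. Hence $\delta^2(w)\le f_w(m(w'))\le(1+\eta)\delta^2(w')$. Also, $\eta\|p-m(w)\|^2\le\delta^2(w)$ for every vertex $p$ of $S$. By Lemma 6,

$$h^+\le\sqrt{1+\eta}\,h^-,\qquad\mathrm{diam}(S)\le2h^-/\sqrt\eta.\tag{5}$$

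For an upper bound, cover each cell $K$ by balls of radius $\sqrt\epsilon\,h^-$, and apply Lemma 7 to the rest of each Delaunay simplex. The resulting points form an $\epsilon$-grid.

For a lower bound, let $r=\sqrt\epsilon\,h^+$. Every point of $K^{-r}$ has a grid point within distance $r$, and that grid point lies in the interior of $K$. So any grid has at least $\mathrm{cov}(K^{-r},r)$ points in the interior of $K$.

Rescale $K$ by $1/h^-$ in the first case and by $1/h^+$ in the second. By (5), Lemma 2 applies with $\Lambda=2/\sqrt\eta$ and radius $\sqrt\epsilon$. Let $I_\eta$ be the integral of $h^{-d}$ over all cells, and put $\Phi=\kappa_d\epsilon^{d/2}N(P,\epsilon)/\theta_d$. Summing over the cells gives

$$(1+\eta)^{-d/2}I_\eta-o(1)\le\Phi\le(1+\eta)^{d/2}I_\eta+C\sqrt\eta+o(1).\tag{6}$$

Here $C$ depends only on $k$ and $d$. For fixed $\eta$, the $o(1)$ terms vanish as $\epsilon\to0$, uniformly in $P$.

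It remains to compare $I_\eta$ with $I=d\,V(P)$. For a fixed $P$, monotone convergence and Lemma 6 give $I_\eta\to I$ as $\eta\to0$. The left side of (6) thus gives $I\le\liminf_{\epsilon\to0}\Phi$. The right side then gives, for every admissible $\eta$,

$$I\le(1+\eta)^{d/2}I_\eta+C\sqrt\eta.\tag{7}$$

By (5), $I_\eta\le\binom k{d+1}(2/\sqrt\eta)^d$. Using (7) with one fixed $\eta$, we see that $I$ is bounded in terms of $k$ and $d$. Using (7) again, $0\le I-I_\eta=O(\sqrt\eta)$ uniformly in $P$. So (6) yields $|\Phi-I|\le O(\sqrt\eta)+o(1)$ uniformly in $P$, and $\eta$ may be taken arbitrarily small. □

Haagerup and Munkholm [15] proved that a simplex in $\mathbb{H}^k$, $k\ge2$, has maximum volume if and only if it is ideal and regular. Call this volume $v_k$; in particular, $v_2=\pi$ and $v_3=1.01494\ldots$. An ideal simplex with a vertex at $\infty$ is regular exactly when its other vertices form a regular Euclidean simplex.

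**Corollary 1.** *For fixed $k\ge2$ and $\epsilon\to0$,*

$$N(k,\epsilon)=(1+o(1))\,\frac{(k-1)\,\theta_{k-1}\,v_k}{\kappa_{k-1}}\;\epsilon^{-(k-1)/2}.$$

*A fixed set of $k$ points attains this leading constant if and only if it is the vertex set of a regular simplex.*

*Proof.* For affinely independent sets, combine [15] with Theorem 2 for $d=k-1$. Uniformity lets us exchange the limit with the maximum over $P$. For dependent sets, Theorem 2 applied in the affine hull gives the uniform bound $O(\epsilon^{-(k-2)/2})$; if all points coincide, one candidate suffices. □

For example, $N(2,\epsilon)\sim\frac{\pi}{2\sqrt\epsilon}$ and $N(3,\epsilon)\sim\frac{4v_3}{\sqrt{27}\,\epsilon}$.

## 4. Tight Bounds in Every Dimension

We now let $k$, $d$ and $\epsilon$ all vary. Throughout this section $k>d\ge1$, and $c,C$ denote positive absolute constants.

### 4.1. The Upper Bound

Lemma 3 handles one scale of $\delta(w)$ at a time. We must show that the total cost over all scales is linear in $k$, whatever the spread of $P$.

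Remove repeated points, and assume that at least two points remain. We use the greedy ordering and its nested nets [16, 17]. Order $P$ so that each $p_j$ is farthest from $\{p_1,\dots,p_{j-1}\}$, at distance $r_j$. Then $\infty=r_1\ge r_2\ge\cdots$. A *scale* is a number $s=2^i$ with $i\in\mathbb{Z}$. Let $P_s=\{p_j\mid r_j>s\}$, so that every point of $P$ is within distance $s$ of $P_s$. For $p\in P_s$, define

$$\phi(p,s)=\max_{q\in P\setminus\{p\}}\min\Big\{\frac{\|q-p\|}s,\frac s{\|q-p\|}\Big\}\le1.$$

**Lemma 8.** $\sum_s\sum_{p\in P_s}\phi(p,s)\le36\cdot11^dk$.

*Proof.* For a scale $t$, call $(p,t)$ *active* if $p\in P_t$ and $t<\|q-p\|\le2t$ for some $q\in P$.

Given $p\in P_s$, let $q$ attain $\phi(p,s)$, and let $t$ be the scale with $t<\|q-p\|\le2t$. We claim that $p\in P_t$. Otherwise $p=p_j$ with $s<r_j\le t$. The point at distance $r_j$ from $p$ would then give the value $s/r_j>s/\|q-p\|$, contradicting the choice of $q$. So $(p,t)$ is active, and we charge $\phi(p,s)\le2\min\{t/s,s/t\}$ to it. Each active pair receives a total charge of at most 6.

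Now let $(p,t)$ be active with witness $q$, and choose $q'\in P_{t/2}$ within distance $t/2$ of $q$. Then $t/2<\|p-q'\|\le5t/2$. If $p_j$ is the later of $p$ and $q'$, then $\|p-q'\|<5r_j$. The points preceding $p_j$ are pairwise at least $r_j$ apart, so at most $11^d$ of them lie within $5r_j$ of $p_j$. Hence at most $11^dk$ unordered pairs $\{p,q'\}$ occur. Each leaves two choices for $p$ and at most three for $t$. □

**Lemma 9.** *If $\epsilon\le\epsilon_0$, then $N(k,d,\epsilon)\le k\,(C\epsilon_0/\epsilon)^{d/2}$.*

*Proof.* For $p\in P_s$, write $\phi=\phi(p,s)$ and put

$$\lambda_i=1+\frac{\|p_i-p\|^2}{s^2},\qquad u_i=\frac{p_i-p}{\lambda_i},\qquad K(p,s)=p+14\,\mathrm{conv}\{u_i\}.$$

Every $u_i$ has norm at most $\phi s$, and one of them is zero. Our grid consists of $P$, together with the centers of an optimal cover of $K(p,s)$ at radius $\sqrt\epsilon\,s$ for each pair $(p,s)$ with $14\phi>\sqrt\epsilon$.

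Let $w\in\Sigma_k$. If $\delta(w)=0$, then $m(w)\in P$. Otherwise, take the scale $s$ with $s\le\delta(w)<2s$. Some point of $P$ is within $\delta(w)$ of $m(w)$, so some $p\in P_s$ is within $3s$ of $m(w)$. By (1), $f_w(p)\le13s^2$, and hence $\sum_iw_i\lambda_i\le14$. Since $m(w)-p=\sum_iw_i\lambda_iu_i$, we have $m(w)\in K(p,s)$. If $14\phi\le\sqrt\epsilon$, then $p$ serves $w$. If not, a center of the cover serves $w$.

To count, let $X=\sqrt{\epsilon_0/\epsilon}\ge1$. By Lemma 3, the cover of $K(p,s)$ has at most $2^{10d}\max\{1,14\phi X\}^d$ centers. We have $(14\phi X)^d\le14^d\phi X^d$. For the pairs that we use, we also have $1<14\phi/\sqrt\epsilon\le14\sqrt d\,\phi X$. So each cover has at most $2^{10d}14^d\sqrt d\,X^d\phi$ centers. Summing with Lemma 8 finishes the proof. □

### 4.2. The Lower Bounds

Both constructions place points in mutually orthogonal blocks of coordinates. The first uses a standard polytope with few vertices and large volume (cf. [11, 12]).

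**Lemma 10.** *There is a set $P$ of at most $k$ points affinely spanning $\mathbb{R}^d$ such that $N(P,\epsilon)\ge k\,(c\epsilon_0/\epsilon)^{d/2}$ for all $\epsilon\le1$.*

*Proof.* We first find a set $P_0$ of at most $\min\{k,4^d\}$ points in the unit ball whose hull has volume at least $\kappa_d(c'\epsilon_0)^{d/2}$, for an absolute constant $c'>0$. If $\ell<6$, the regular simplex used in (4) suffices.

Suppose $\ell\ge6$, and let $g=\lfloor\ell/3\rfloor$. Split the coordinates into $b=\lceil d/g\rceil\le\min\{d,12/\epsilon_0\}$ blocks of size at most $g$. In each block, take a $\frac12$-net of the unit sphere with at most $5^g$ points. Its hull contains the ball of radius $\frac12$ in that block. The union $P_0$ of the nets has size at most

$$d\,5^{\ell/3}\le d\,2^{\ell-1}\le\min\{k,4^d\}.$$

Its hull contains every vector whose block norms sum to at most $\frac12$. It therefore contains the ball of radius $1/(2\sqrt b)\ge\sqrt{\epsilon_0/48}$, as required.

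Weights supported on $P_0$ have $\delta\le1$. Comparing volumes gives $N(P_0,\epsilon)\ge(c'\epsilon_0/\epsilon)^{d/2}$. Let $P$ consist of $\lfloor k/|P_0|\rfloor\ge k/(2\cdot4^d)$ translates of $P_0$, with centers more than 4 apart. No point serves weights supported on two different translates, so the bounds add. □

**Lemma 11.** *Let $\epsilon\le1/32$ and $b=\lfloor1/(32\epsilon)\rfloor$. Let $q\ge4$ be an integer and $d\ge b\lceil\log q\rceil$. There are $bq$ points in $\mathbb{R}^d$ and at least $(q/4)^{1/(128\epsilon)}$ weight vectors, each uniform on $b$ of the points, such that no point of $\mathbb{R}^d$ serves two of these vectors.*

*Proof.* Use $b$ blocks of dimension $\lceil\log q\rceil$. By a volume comparison, the unit ball of each block contains $q$ points that are pairwise at least $\frac12$ apart. A word in $\{1,\dots,q\}^b$ selects one point from each block, and we give each selected point weight $1/b$.

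At most $2^bq^{b/2}$ words lie within Hamming distance $b/2$ of a given word. The greedy Gilbert–Varshamov construction thus gives at least $(q/4)^{b/2}$ words at pairwise distance more than $b/2$. The corresponding means have squared distance more than $1/(8b)\ge4\epsilon$, while $\delta\le1$. Finally, $b\ge1/(64\epsilon)$. □

**Theorem 3.** *Let $k>d\ge1$.*

1. *If $\epsilon\le\epsilon_0$, then $k\,(c\epsilon_0/\epsilon)^{d/2}\le N(k,d,\epsilon)\le k\,(C\epsilon_0/\epsilon)^{d/2}$. Moreover, $\log N(k,d,\epsilon)=\Theta\big(\log k+d\log(2\epsilon_0/\epsilon)\big)$.*
2. *If $\epsilon_0\le\epsilon\le1$, then $(2k\epsilon)^{1/(128\epsilon)}\le N(k,d,\epsilon)\le(2k\epsilon)^{16/\epsilon}$.*

*Proof.* We start with part 2, where $k\epsilon\ge d\epsilon\ge\ell\ge1$. By (3), every $a\in A$ has $\sum_ia_i\le t:=\lfloor8/\epsilon\rfloor$. Thus

$$|A|\le\binom{k+t}t\le\big(e(1+k\epsilon/8)\big)^{8/\epsilon}\le(2k\epsilon)^{16/\epsilon}.$$

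Every grid contains $P$, so $N(k,d,\epsilon)\ge k\ge\sqrt{2k}$. This proves the lower bound for $\epsilon>1/32$. For $\epsilon\le1/32$, take $q=\lceil16k\epsilon\rceil\le17k\epsilon$ in Lemma 11, so that $bq\le k$. Since $\epsilon_0<1$, we have $k\epsilon=2^{\ell-1}d\epsilon\le2^{2d\epsilon}$. Hence $\lceil\log q\rceil\le8d\epsilon$, and the dimension condition of the lemma holds.

The inequalities in part 1 are Lemmas 9 and 10. They determine $\log N(k,d,\epsilon)$ up to an additive $O(d)$. This error is absorbed, because part 2 gives $\log N(k,d,\epsilon)\ge\log N(k,d,\epsilon_0)\ge d/128$. □

Benjamini and Eldan [18] showed that, in each dimension, the maximum volume of a hyperbolic polytope grows linearly with its number of vertices. Theorem 2 turns our grid bounds into the joint dependence on both parameters, a hyperbolic counterpart of [11, 12].

**Corollary 2.** *For $k>d\ge1$, the supremum of the volumes of polytopes in $\mathbb{H}^{d+1}$ with at most $k+1$ vertices, finite or ideal, is $k\,\big(\Theta(\sqrt\ell/d)\big)^d$.*

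*Proof.* Pushing the vertices to the ideal boundary along rays from an interior point only enlarges the polytope. An isometry then moves one vertex to $\infty$. Now apply Theorem 2 to Lemmas 9 and 10, using $1\le\theta_d\le2^d$ and $\kappa_d^{1/d}=\Theta(d^{-1/2})$. □

## 5. Lower Bounds for Truth Discovery

Let $P$ now consist of $n$ sources, not all equal. A grid is fixed before any objective value is seen. Methods such as alternating minimization instead use the optimal weights at one candidate to choose the next. We show that this barely helps for general normalizations.

### 5.1. Black-Box Normalizations

The algorithm knows $P$ and has unlimited computing time. It accesses $W$ only by *evaluations*. An evaluation at $x\in\mathbb{R}^d$ returns $F_W(x)$ and the set of all $w\in W$ attaining it, which may be empty. For every normalization $W$, the algorithm must output a point $x$ with $F_W(x)\le(1+\epsilon)\inf F_W$.

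Our hard instances are perturbations of

$$W_0=\{w\in\mathbb{R}^n_{\ge0}\mid f_w(y)\ge1\text{ for all }y\in\mathbb{R}^d\}.$$

This set is nonempty and convex, and $F_0:=F_{W_0}\ge1$. The next lemma replaces a query, even one far outside $\mathrm{conv}(P)$, by a single candidate.

**Lemma 12.** *For each $x\in\mathbb{R}^d$ there is $\bar x\in\mathrm{conv}(P)$ with $\|x-p_i\|^2\ge F_0(x)\|\bar x-p_i\|^2$ for all $i$.*

*Proof.* Let $\lambda=F_0(x)$. Let $U$ be the set of $z\in\mathbb{R}^n$ for which some $y\in\mathrm{conv}(P)$ satisfies $z_i\ge\lambda\|y-p_i\|^2$ for all $i$. This set is closed, convex and upward closed. If $(\|x-p_i\|^2)_i\notin U$, separation gives a nonzero $w\ge0$ with $f_w(x)<\lambda G$, where $G=\min_yf_w(y)$. Then $G>0$ and $w/G\in W_0$, so $F_0(x)<\lambda$. This is a contradiction. □

**Theorem 4.** *Let $P$ consist of $n$ points, not all equal, and let the normalization be a black box.*

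1. *The optimal worst-case number of evaluations of a deterministic algorithm lies between $N(P,\epsilon)-n-1$ and $N(P,\epsilon)$.*
2. *For $\epsilon\le1/9$, a randomized algorithm that succeeds with probability at least $2/3$ needs at least $\frac23(N(P,9\epsilon)-n)-1$ evaluations in the worst case.*

*Proof.* Evaluating all points of an optimal grid gives the upper bound.

For the lower bounds, run an algorithm with at most $t$ evaluations on $W_0$. Let $T$ consist of its output and the points $\bar x$ for its queries $x$, so that $|T|\le t+1$. Suppose that $u\in\Sigma_n$ and $\gamma>1+\epsilon$ satisfy

$$\delta(u)>0\quad\text{and}\quad f_u(y)>\gamma\,\delta^2(u)\ \text{ for all }y\in T.\tag{8}$$

Put $u'=u/(\gamma\delta^2(u))$ and $W_u=\mathrm{conv}(W_0\cup\{u'\})$. Then $F_{W_u}=\min\{F_0,f_{u'}\}$. At each query $x$, Lemma 12 gives

$$f_{u'}(x)\ge F_0(x)f_{u'}(\bar x)>F_0(x).$$

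So the value and the set of optimal weights are the same under $W_u$ as under $W_0$, and the two runs coincide. Under $W_u$, the output costs at least 1, while $m(u)$ costs at most $1/\gamma$. The algorithm therefore fails on $W_u$.

*Part 1.* If $t+1+n<N(P,\epsilon)$, some $u$ is served by no point of $T\cup P$. Then $\delta(u)>0$. Since $T$ is finite, (8) holds for some $\gamma>1+\epsilon$.

*Part 2.* Take $\gamma=1+2\epsilon$, and use the same random choices in both runs. For each $u$ with $\delta(u)>0$, the random set $T$ must then meet the closed ball $B_u$ with center $m(u)$ and radius $\sqrt{2\epsilon}\,\delta(u)$ with probability at least $2/3$. So a pairwise disjoint family of these balls has at most $\frac32(t+1)$ members.

We use this to build a $9\epsilon$-grid, starting from $P$. Let $L_{\min}$ be the least nonzero distance in $P$. The point $p\in P$ nearest to $m(u)$ has $f_u(p)\le2\delta^2(u)$, so

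$$\|m(u)-p\|\le\sum_iu_i\|p_i-p\|\le2\delta^2(u)/L_{\min}.$$

Hence $\delta$ is bounded away from zero on the vectors that $P$ does not serve at level $9\epsilon$.

While unserved vectors remain, pick one whose $\delta(u)$ is at most $1.1$ times the infimum over the unserved vectors, and add $m(u)$ to the grid. If $v$ is picked after $u$, then

$$\|m(u)-m(v)\|>3\sqrt\epsilon\,\delta(v)\ge\sqrt{2\epsilon}\,\big(\delta(u)+\delta(v)\big).$$

The balls of the picked vectors are thus disjoint. So the process stops, and $N(P,9\epsilon)\le n+\frac32(t+1)$. □

By Theorem 3, for every sufficiently small fixed $\epsilon$ and large $n$, there are instances in dimension $O(\epsilon^{-1}\log n)$ that require $n^{\Omega(1/\epsilon)}$ evaluations. A nearly linear algorithm must therefore use some property of the normalization beyond convexity.

### 5.2. Bounded Weights

The property behind the sampling in [1] is that no weight is much larger than the average. Call $w\in\Sigma_n$ *$R$-balanced* if $\max_iw_i\le R/n$. In Case 2 of [1], with $n\ge16$ and spread ratio $\Delta$, Lemmas 5 and 7 of that paper show that the rescaled optimal weights are $R$-balanced for $R=2\log(n\Delta/\epsilon)/\log n$. The next theorem measures what this information alone can give. Its first part adapts the superset sampling of Kumar *et al.* [19].

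**Theorem 5.**

1. *For any $P$ and $R\ge1$, there is a random list of at most $(14R)^{5/\epsilon}$ points that serves each fixed $R$-balanced $w$ with probability at least $1/2$.*
2. *Let $\epsilon\le1/32$, $b=\lfloor1/(32\epsilon)\rfloor$, and let $R\ge4$ be an integer. If $bR$ divides $n$ and $d\ge b\lceil\log R\rceil$, then for some $P$ every random list with this serving guarantee has expected size at least $\frac12(R/4)^{1/(128\epsilon)}$.*

*Proof.* Let $t=\lceil4/\epsilon\rceil$. Draw $\lceil4Rt\rceil$ sources uniformly and independently, and list the averages of all $t$-subsets of the draws. There are at most $(5eR)^t\le(14R)^{5/\epsilon}$ of them.

For the analysis, continue drawing forever, and mark a draw of source $i$ with probability $nw_i/R$. The marked draws are independent samples from $w$. The $t$-th mark arrives after $Rt$ draws in expectation. The average of the first $t$ marked draws has expected squared error at most $\epsilon\delta^2(w)/4$. By Markov's inequality, the mark arrives too late with probability at most $1/4$, and the average fails to serve $w$ with probability at most $1/4$.

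For part 2, apply Lemma 11 with $q=R$. Repeat each point $n/(bR)$ times, and split its weight equally among the copies. The resulting weight vectors are $R$-balanced, and no point serves two of them. □

For comparison, Algorithm 2 of [1] lists $2^{O(\epsilon^{-8}(\log\log n\Delta)^7)}$ candidates. Part 1 reduces this to a constant when $\epsilon$ is fixed and $\Delta$ is polynomial in $n$. Part 2 shows that, for $R\ge8$, balance alone cannot give fewer than $R^{\Omega(1/\epsilon)}$.

**Remark 1.** The constant in Corollary 1 involves $\theta_{k-1}$, whose value is a classical open problem for $k\ge4$. Our bounds also leave open the best constant in the exponent of Theorem 3(2).

## 6. Appendix

### 6.1. Proof of Lemma 2

Tile $\mathbb{R}^d$ by cubes of side $\sqrt r$. For $t\le1$, the points within distance $t$ of the boundary of $K$ have volume $O_{d,\Lambda}(t)$, by the monotonicity of surface area for convex bodies. So the cubes meeting $K$ have total volume at most $\mathrm{vol}(K)+O(\sqrt r)$. Likewise, the cubes contained in $K^{-r}$ have total volume at least $\mathrm{vol}(K)-O(\sqrt r)$.

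By the definition of $\theta_d$, each cube can be covered by $(\theta_d/\kappa_d+o(1))\,r^{-d/2}$ balls of radius $r$. This gives the upper bound on $\mathrm{cov}(K,r)$.

Now shrink each cube contained in $K^{-r}$ about its center to side $\sqrt r-3r$. No ball of radius $r$ meets two of the shrunken cubes, and each of them needs $(\theta_d/\kappa_d-o(1))\,r^{-d/2}$ balls. This gives the matching lower bound on $\mathrm{cov}(K^{-r},r)\le\mathrm{cov}(K,r)$. All error terms depend only on $r$, $d$ and $\Lambda$. □

### 6.2. Proof of Lemma 3

We first cover $K$ by at most $2^{8d}$ balls of radius $\rho\sqrt{\epsilon_0}$. If $\ell=d$, one ball suffices.

Otherwise, let $t=\lceil1/\epsilon_0\rceil$, so that $t\le\min\{d,2d/\ell\}$. Sample $t$ vectors independently from a convex combination representing $x\in K$. Their average has expected squared distance at most $\rho^2/t$ from $x$. Hence the averages of $t$ vectors cover $K$ at radius $\rho\sqrt{\epsilon_0}$. Their number is at most

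$$\binom{k+t}t\le(2ek\epsilon_0)^t=(e\,\ell\,2^\ell)^t\le16^{\ell t}\le2^{8d}.$$

By the usual volume argument, each of these balls can be covered by $3^d\max\{1,\rho\sqrt{\epsilon_0}/r\}^d$ balls of radius $r$. □
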